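\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{\smallbreak}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\haus}{haus}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}

\begin{document}

\title[Attouch's theorem for maximal monotone operators]
{Attouch's theorem for maximal monotone operators: the exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 49J45, 49J53, 35B27}
\keywords{Maximal monotone operator, representative function, Mosco-convergence,
G-convergence, $\Gamma$-convergence, continuous selection}

\begin{abstract}
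Garc\'{\i}a and Lassonde proved that maximal monotone operators converge when
their representative functions do. We solve the converse problem. In separable
reflexive spaces we characterize the sequences that have Mosco-convergent
representative functions. In all reflexive spaces we characterize the limit
operators for which the converse always holds; it can fail already in the plane.
For strongly monotone Lipschitz operators with ellipticity bounds $\alpha<\beta$
on an infinite-dimensional separable Hilbert space, we show that G-convergence is
equivalent to the $\Gamma$-convergence of suitably assigned self-dual
representative functions if and only if $\beta/\alpha\le 17+12\sqrt2$.
\end{abstract}

\maketitle

\section{Introduction}
Throughout, $X$ is a nonzero real reflexive Banach space and $Z:=X\times X^*$.
For $z=(x,x^*)$ and $w=(y,y^*)$ we put
$$
\|z\|^2:=\|x\|^2+\|x^*\|^2,\quad q(z):=\langle x,x^*\rangle,\quad
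z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle .
$$
Thus $q(z+w)=q(z)+q(w)+z\cdot w$ and $|q(z)|\le\|z\|^2/2$. The product $z\cdot w$
identifies $Z$ isometrically with its dual. On $Z\times\R$ we use the norm
$\max(\|z\|,|s|)$, and $B_r$ is the closed ball of radius $r$ about the origin.
The set of proper lower semicontinuous (lsc) convex functions on $Z$ is
$\Gamma(Z)$. A function $f\in\Gamma(Z)$ is \textit{self-dual} if it equals its
\textit{conjugate} $f^*(w):=\sup_z(z\cdot w-f(z))$.

Operators are identified with their graphs. We say that $T\subset Z$ is
\ps
$\bullet$ \textit{monotone} if $q(a-b)\ge0$ for all $a,b\in T$,
\ps
$\bullet$ \textit{maximal monotone} if, in addition, it has no proper monotone
extension,
\ps
$\bullet$ \textit{represented} by $f\in\Gamma(Z)$ if $f\ge q$ and $T=\{f=q\}$.
\ps\noindent
In the last case $T$ is monotone and $f$ is a \textit{representative function}
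of $T$. We set
$$
\ell_a(z):=z\cdot a-q(a)=q(z)-q(z-a),\qquad
\varphi_T:=\sup_{a\in T}\ell_a,\qquad \psi_T:=\varphi_T^* .
$$
Here $\varphi_T$ is the \textit{Fitzpatrick function} of $T$.

\begin{fact}\cite{Fit88,BS02}\label{Fitz}
Let $T$ be maximal monotone. Then $f\in\Gamma(Z)$ represents $T$ if and only if
$\varphi_T\le f\le\psi_T$. The epigraph of $\psi_T$ is the closed convex hull of
$\{(a,s):a\in T,\ s\ge q(a)\}$.
\end{fact}

Hence $T$ has only one representative function exactly when $\varphi_T=\psi_T$.
Skew linear operators and normal cone operators have this rigid property, which
is studied in \cite{AD25}.

\begin{fact}\cite[Theorem 10.6]{Sim98}\label{Minty}
Let $T$ be maximal monotone. For every $z\in Z$ there is $a\in T$ with
$q(z-a)=-\|z-a\|^2/2$. In particular, $\varphi_T\ge q+\dist(\cdot,T)^2/2$.
\end{fact}

For a sequence of sets, $\liminf C_n:=\{p:\dist(p,C_n)\to0\}$. Maximal monotone
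operators $T_n$ \textit{graph-converge} to a maximal monotone $T$ if
$T\subset\liminf T_n$. By maximality, $T$ is then their Painlev\'e--Kuratowski
limit. Let
$$
\haus_r(C,D):=\inf\{\eps>0: C\cap B_r\subset D+B_\eps,\
D\cap B_r\subset C+B_\eps\}.
$$
We say that $C_n\to C$ \textit{boundedly}, or in the sense of Attouch and Wets,
if $\haus_r(C_n,C)\to0$ for every $r$. In finite dimension this is the same as
Painlev\'e--Kuratowski convergence \cite[Theorem 4.10]{RW98}.

A sequence $(x_n,x_n^*)$ is said to \textit{$\tau$-converge} if $(x_n)$ converges
weakly and $(x_n^*)$ converges in norm. For $(f_n)\subset\Gamma(Z)$ and an
extended-real-valued function $f$, consider at every $z\in Z$ the conditions:

(i) $f_n(z_n)\to f(z)$ for some sequence $(z_n)$ tending to $z$;

(ii) $\liminf f_n(z_n)\ge f(z)$ for every sequence $(z_n)$ tending to $z$.

\noindent
Norm convergence in both conditions defines \textit{epi-convergence}. Norm
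convergence in (i) and weak convergence in (ii) define
\textit{Mosco-convergence}. Finally, $\tau$-convergence in both defines
\textit{$\Gamma_\tau$-convergence}. Bounded convergence of epigraphs in
$\Gamma(Z)$ implies Mosco-convergence; see \cite{Bee93}.

\begin{fact}\cite[Theorems 2.2 and 2.4]{GL19}\label{GL}
Let $(T_n)$ be a sequence of maximal monotone operators.
\ps
{\rm (1)} If $f_n$ represents $T_n$ and $(f_n)$ Mosco-converges to
$f\in\Gamma(Z)$, then $\liminf T_n$ is maximal monotone and is represented by $f$.
\ps
{\rm (2)} If $\dim X<\infty$, the $T_n$ have convex graphs and $\liminf T_n$ is
maximal monotone, then the $T_n$ have epi-convergent representative functions.
\end{fact}

The model for such statements is Attouch's theorem \cite[Theorem 3.66]{Att84}:
up to additive constants, convex functions Mosco-converge \emph{if and only if}
their subdifferentials graph-converge. For general operators, the passage from
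functions to operators has also been studied by Penot and Z\u{a}linescu
\cite{PZ06} and by Ghoussoub, Moameni and Z\'arate Saiz \cite{GMZ11}. In the
opposite direction, Roche, Rossi and Stefanelli \cite[Theorem 2.10]{RRS14}
showed that graph convergence is equivalent to condition (ii) alone of
Mosco-convergence for the Fitzpatrick functions. Visintin \cite{Vis13} obtained
convergent subsequences of representative functions by compactness, for a
topology of weak type.

The same question arises for the G-convergence of homogenization theory, that is,
pointwise weak convergence of the inverses. For symmetric linear operators it
amounts to $\Gamma$-convergence of the energies \cite[Chapter 13]{Dal93}.
Ansini, Dal Maso and Zeppieri \cite{ADZ13} found a corresponding equivalence for
the H-convergence of nonsymmetric linear elliptic operators.

Our purpose is to determine how far these equivalences extend to operators that
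are neither linear nor subdifferentials. We obtain:

(1) a necessary and sufficient condition on $(T_n)$ for the existence of
Mosco-convergent representative functions (Theorem \ref{criterion}), and an
example in $\R^2$ showing that convexity cannot be dropped from Fact
\ref{GL}\,(2);

(2) a description of all the operators $T$ such that every sequence converging to
$T$ has convergent representative functions, both for bounded convergence and for
graph convergence (Theorems \ref{bounded} and \ref{graph});

(3) an equivalence between G-convergence and $\Gamma_\tau$-convergence for
nonlinear operators, valid exactly up to the ellipticity ratio $17+12\sqrt2$
(Theorem \ref{threshold}).

\section{Existence of convergent representative functions}
For $p=(z,s)$ and $p'=(z',s')$ in $Z\times\R$, let
$$
\Delta(p,p'):=s+s'-z\cdot z' .
$$
This function is symmetric and continuous. In each variable it is affine and
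weakly continuous. For $P\subset Z\times\R$ put
$$
P^\circ:=\{p':\Delta(p,p')\ge0\text{ for all }p\in P\},
$$
and call $P$ \textit{coherent} if $P\subset P^\circ$. Write
$\hat a:=(a,q(a))$ and $\widehat T:=\{\hat a:a\in T\}$. Then
$$
\Delta(\hat a,\hat b)=q(a-b),\qquad \widehat T^\circ=\epi\varphi_T,\qquad
(\epi f)^\circ=\epi f^* .
$$
The first lemma is a version of the existence theorem for self-dual
representations of Svaiter \cite{Sva03} and Penot \cite{Pen04}.

\begin{lem}\label{Zorn}
Every nonempty coherent set lies in the epigraph of a self-dual function $f$. If
the set contains $\widehat T$, with $T$ maximal monotone, then $f$ represents $T$.
\end{lem}
\begin{proof}
By Zorn's lemma, enlarge the set to a maximal coherent set $P$. Let
$f(z):=\sup_{(m,c)\in P}(z\cdot m-c)$. Then $\epi f=P^\circ\supset P$, so
$f\in\Gamma(Z)$. If $f(z)<q(z)$, then $P\cup\{\hat z\}$ is coherent. Hence
$\hat z\in P$ and $f(z)\ge z\cdot z-q(z)=q(z)$, which is absurd. So $f\ge q$.
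It follows that $P\cup\{p\}$ is coherent for every $p\in\epi f$. Therefore
$\epi f=P$ and $\epi f^*=P^\circ=\epi f$. If $\widehat T\subset P$, the monotone
set $\{f=q\}$ contains $T$, so it equals $T$.
\end{proof}

A \textit{strong} (resp.\ \textit{weak}) \textit{cluster point} of a sequence of
sets $(C_n)$ is a norm (resp.\ weak) limit of points $p_k\in C_{n_k}$, where
$n_1<n_2<\cdots$. All our negative results rest on the following obstruction.

\begin{lem}\label{obstruction}
Let $f_n$ represent the maximal monotone operator $T_n$. If $(f_n)$ epi-converges
or $\Gamma_\tau$-converges, then the strong cluster points of
$(\epi\psi_{T_n})$ form a coherent set. If $(f_n)$ Mosco-converges, then the weak
cluster points form a coherent set.
\end{lem}
\begin{proof}
Let $f$ be the limit, and let $(m,c)$ and $(m',c')$ be cluster points of the
relevant kind. Since $f_n\le\psi_{T_n}$, condition (ii) gives $f(m)\le c$. Take
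$z_n$ tending to $m$ as in (i), and $(m'_k,c'_k)\in\epi\psi_{T_{n_k}}$ tending to
$(m',c')$. Then
$$
f_{n_k}(z_{n_k})\ge\varphi_{T_{n_k}}(z_{n_k})\ge z_{n_k}\cdot m'_k-c'_k .
$$
In every case one factor of the product converges in norm and the other at least
weakly. Hence $c\ge f(m)\ge m\cdot m'-c'$.
\end{proof}

\noindent{\it Example.} In $X=\R^2$, with $\nu:=(-1)^n$, let
$$
T_n(x_1,x_2):=\Bigl(\frac{x_1}{n^2},\ x_2+\frac{2\nu}{n}|x_1|\Bigr).
$$
We have
$\langle T_nx-T_ny,x-y\rangle\ge(|x_1-y_1|/n-|x_2-y_2|)^2$, so these continuous
maps are maximal monotone. They converge to $T(x_1,x_2):=(0,x_2)$, and even the
Lipschitz constant of $T_n-T$ tends to $0$. The form $q$ vanishes at the two
points $((\pm n,-\nu),(\pm1/n,\nu))$ of $T_n$. Their midpoint is $\nu m$, where
$m:=((0,-1),(0,1))$. Thus $(\nu m,0)\in\epi\psi_{T_n}$, whereas
$\Delta((m,0),(-m,0))=-2$. By Lemma \ref{obstruction}, no choice of
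representative functions of $T_n$ epi-converges.

\ps
The necessary condition for Mosco-convergence in Lemma \ref{obstruction} turns
out to be sufficient. We need a standard observation; compare \cite{Mos71}.

\begin{lem}\label{Mosco}
Let $f_n,f\in\Gamma(Z)$. If $\epi f\subset\liminf\epi f_n$ and
$\epi f^*\subset\liminf\epi f_n^*$, then $(f_n)$ Mosco-converges to $f$.
\end{lem}
\begin{proof}
Let $z_n\rightharpoonup z$, and let $(m_n,c_n)\in\epi f_n^*$ converge to a given
$(m,c)\in\epi f^*$. Then $f_n(z_n)\ge z_n\cdot m_n-c_n\to z\cdot m-c$. Taking the
supremum over $(m,c)$ gives (ii). The first inclusion then gives (i).
\end{proof}

\begin{theo}\label{criterion}
Let $X$ be separable and let $(T_n)$ be maximal monotone operators with
$\sup_n\dist(0,T_n)<\infty$. The following are equivalent:
\ps
{\rm (a)} the $T_n$ have Mosco-convergent representative functions;
\ps
{\rm (b)} the $T_n$ have Mosco-convergent self-dual representative functions;
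\ps
{\rm (c)} the set $K$ of weak cluster points of $(\epi\psi_{T_n})$ is coherent.
\end{theo}
\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma \ref{obstruction}. Assume
(c). Fix a bounded sequence $a_n\in T_n$. By reflexivity $K\ne\emptyset$, so
Lemma \ref{Zorn} gives a self-dual $f$ with $K\subset\epi f$. Then
$\epi f=(\epi f)^\circ\subset K^\circ$.

We claim that $K^\circ\subset\liminf\epi\varphi_{T_n}$ (this is a form of the
duality of epi-limits in \cite[Theorem 3.7]{Att84}). Otherwise there are
$p=(z,s)\in K^\circ$ and $\delta>0$ such that, along a subsequence,
$\varphi_{T_n}\ge s+\delta$ on $z+B_\delta$. Since also
$\varphi_{T_n}\ge\ell_{a_n}$, there is a constant $L$ such that, along this
subsequence,
$$
\varphi_{T_n}(y)\ge s+\delta-L\|y-z\|\qquad\text{for all }y\in Z .
$$
By the Hahn--Banach theorem, an affine function $y\mapsto y\cdot m_n-c_n$ lies
between the two sides. Then $\|m_n\|\le L$, $(m_n,c_n)\in\epi\psi_{T_n}$, and
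$$
q(m_n)\le c_n\le z\cdot m_n-s-\delta .
$$
So a subsequence of $(m_n,c_n)$ converges weakly to some $p'\in K$ with
$\Delta(p,p')\le-\delta$. This contradiction proves the claim.

Let $(p_i)$ be dense in $\epi f$. By the claim there are
$p_i^n\in\epi\varphi_{T_n}$ with $p_i^n\to p_i$. Since $\Delta(p_i,p_j)\ge0$, we
can let $k_n\to\infty$ so slowly that, for large $n$,
$\Delta(p_i^n,p_j^n)\ge-1/k_n$ for all $i,j\le k_n$. The set
$$
\widehat T_n\cup\{p_i^n+(0,1/k_n):i\le k_n\}
$$
is then coherent. By Lemma \ref{Zorn} it lies in the epigraph of a self-dual
representative function $f_n$ of $T_n$. For the finitely many remaining $n$,
apply that lemma to $\widehat T_n$. The closed set $\liminf\epi f_n$ contains
every $p_i$, hence contains $\epi f$. As all these functions are self-dual, Lemma
\ref{Mosco} yields (b).
\end{proof}

For convex combinations of points $a_i\in T_n$ and $b_j\in T_m$ one has
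$$
\Delta\Bigl(\sum_it_i\hat a_i,\sum_jt'_j\hat b_j\Bigr)
=\sum_{i,j}t_it'_j\,q(a_i-b_j).
$$
So (c) is a condition of Cauchy type: for large $n$ and $m$, the two operators
are almost monotone with respect to each other \emph{in the mean}.

\section{Convergence of Fitzpatrick functions}
We now fix the limit $T$ and allow all sequences converging to it. The example
above exploits distant points of the graphs. Such points can be drawn back along
a segment, as follows.

\begin{lem}\label{shrink}
Let $S$ be maximal monotone with $0,a\in S$, and let $0<t<1$. There is $b\in S$
such that
$$
q(b)+\tfrac12\|b-ta\|^2\le t\,q(a).
$$
Moreover, $q(b)\ge0$ and $t\ell_a(y)\le\ell_b(y)+\|y\|^2/2$ for all $y\in Z$.
\end{lem}
\begin{proof}
By Fact \ref{Minty} there is $b\in S$ such that $e:=b-ta$ satisfies
$q(e)=-\|e\|^2/2$. By monotonicity, $q(b)\ge0$ and $q(b-a)\ge0$. The first
inequality follows on dividing the identity
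$$
(1-t)q(b)+t\,q(b-a)=q(e)+t(1-t)q(a)
$$
by $1-t$. It implies
$t\ell_a(y)\le\ell_b(y)-e\cdot y-\|e\|^2/2\le\ell_b(y)+\|y\|^2/2$.
\end{proof}

\begin{prop}\label{estimate}
Let $T$ be maximal monotone. Suppose that $w\in Z$, $r>0$ and $\rho\ge1$ satisfy
$w+B_r\subset B_\rho$, $\varphi_T\le\rho$ on $w+B_r$, and
$T\cap B_{\rho-1}\neq\emptyset$. If $R\ge80\rho^2/r$ and $S$ is maximal monotone
with $\haus_R(S,T)<1/R$, then
$$
\haus_\rho(\epi\varphi_S,\epi\varphi_T)\le
\frac{160\rho^3}{rR}+2R\haus_R(S,T).
$$
\end{prop}
\begin{proof}
Fix $\eps$ with $\haus_R(S,T)<\eps<1/R$, and let $\theta:=80\rho^2/(rR)\le1$.
Note that $R\ge80\rho$. If $b\in B_R$, $\|a-b\|\le\eps$ and $y\in B_\rho$, then
$$
|\ell_a(y)-\ell_b(y)|=\bigl|(a-b)\cdot\bigl(y-\tfrac12(a+b)\bigr)\bigr|\le2R\eps .
$$
Let $(S_1,S_2)$ be either $(S,T)$ or $(T,S)$, and let
$(z,s)\in\epi\varphi_{S_1}\cap B_\rho$. Put
$$
z':=(1-\theta)z+\theta w,\qquad s':=(1-\theta)s+\theta\rho+2R\eps .
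$$
The distance from $(z,s)$ to $(z',s')$ is at most $2\rho\theta+2R\eps$. It
therefore suffices to show that $\varphi_{S_2}(z')\le s'$.

Every $b\in S_2\cap B_R$ is within $\eps$ of a point of $S_1$ and of a point of
$T$. Hence $\ell_b(z)\le s+2R\eps$, and $\ell_b\le\rho+2R\eps$ on $w+B_r$. The
latter means that $\ell_b(w)\le\rho+2R\eps-r\|b\|$. Thus
\begin{equation}\label{near}
\ell_b(z')\le s'-\theta r\|b\|\qquad\text{for all }b\in S_2\cap B_R .
\end{equation}

Suppose that $\ell_a(z')>s'$ for some $a\in S_2$; then $\|a\|>R$. Choose
$a_0\in S_2\cap B_\rho$ and put $\bar a:=a-a_0$, $y:=z'-a_0$. Then
$\|y\|\le2\rho$ and $\ell_{\bar a}(y)=\ell_a(z')-\ell_{a_0}(z')>0$, so
$q(\bar a)\le2\rho\|\bar a\|$. Apply Lemma \ref{shrink} to $S_2-a_0$ and $\bar a$,
with $t:=R/(2\|\bar a\|)<1$. We obtain $b\in S_2$ with
$$
\|b-a_0-t\bar a\|^2\le2\rho R\le R^2/16,\qquad
\ell_{b-a_0}(y)\ge-\|y\|^2/2 .
$$
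The first inequality gives $R/8\le\|b\|\le R$. So, by \eqref{near},
$$
\ell_b(z')\le\rho+2-10\rho^2\le-7\rho^2 .
$$
The second gives $q(z'-b)=q(y)-\ell_{b-a_0}(y)\le4\rho^2$. Hence
$\ell_b(z')=q(z')-q(z'-b)\ge-5\rho^2$, a contradiction.
\end{proof}

When $\dom\varphi_T$ has no interior point, a modification of $T$ near infinity
can push the largest representative function down to the smallest one at any
given point. For graph convergence in infinite dimension, this is possible for
every $T$.

\begin{prop}\label{push}
Let $T$ be maximal monotone, $z\in\dom\varphi_T$ and $c>\varphi_T(z)$.
\ps
{\rm (1)} If $\dom\varphi_T$ has empty interior, there are maximal monotone $T_n$
with $T_n\cap B_n=T\cap B_n$ and $(z,c)\in\liminf\epi\psi_{T_n}$.
\ps
{\rm (2)} If $\dim X=\infty$, there are maximal monotone $T_n$ that
graph-converge to $T$ and satisfy $\psi_{T_n}(z)\le c$.
\end{prop}
\begin{proof}
Let $\gamma:=c-q(z)>0$ and $\eps:=c-\varphi_T(z)>0$, so that
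\begin{equation}\label{gap}
q(z-b)\ge\eps-\gamma\qquad\text{for all }b\in T .
\end{equation}

(1) The functions $\varphi_T-q$ and $\psi_T-q$ are translated along with $T$, so
we may assume $0\in T$. Then $q\ge0$ on $T$ and $\varphi_T\ge0$. Given $R>0$, it
suffices to find a maximal monotone $S$ that agrees with $T$ on $B_{R/4}$ and
satisfies $\dist((z,c),\epi\psi_S)\le1/R$.

\ps
\textit{Step 1: directions at infinity.} Write $|(x,x^*)|:=\|x\|+\|x^*\|$. For
$\delta>0$ let
$$
U_\delta:=\{a/|a|:a\in T,\ |a|\ge1/\delta,\ q(a)\le\delta|a|\}.
$$
We claim that $0\in\overline{\conv}\,U_\delta$. Otherwise there is $w$ with
$u\cdot w\le-1$ for all $u\in U_\delta$ (take $w=0$ if $U_\delta$ is empty). Any
$y$ in the ball $\delta(1+\|w\|)^{-1}(w+B_1)$ then satisfies $\|y\|\le\delta$ and
$u\cdot y\le0$ on $U_\delta$. Let $a\in T$. If $|a|<1/\delta$, then
$\ell_a(y)\le1$. If $q(a)>\delta|a|$, then $\ell_a(y)\le0$. In the remaining case
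$a/|a|\in U_\delta$, and again $\ell_a(y)\le0$. So $\varphi_T\le1$ on that ball,
contrary to the hypothesis.

Choose finitely many $u_i=a_i/|a_i|\in U_\delta$, with $a_i$ as in the
definition, and convex weights $t_i$ such that $\|\sum t_iu_i\|\le\delta$. From
$a_i\cdot y\le q(a_i)+\varphi_T(y)$ we get
$$
u_i\cdot y\le\delta(1+\varphi_T(y))\qquad\text{for all }y\in\dom\varphi_T .
$$
Since $\sum t_iu_i\cdot z\ge-\delta\|z\|$, the indices with
$u_i\cdot z<-\sqrt\delta$ have total weight at most
$\sqrt\delta(1+\varphi_T(z)+\|z\|)$. For small $\delta$, discard them and
renormalize the weights.

Fix $L>0$. Below, $o(1)$ denotes a quantity tending to $0$ with $\delta$,
uniformly in $i$ and in $b\in T\cap B_R$, for fixed $R$ and $L$. We have
$$
\sum t_iu_i=o(1),\qquad u_i\cdot z=o(1),\qquad u_i\cdot b\le o(1).
$$
Lemma \ref{shrink}, with $t=L/|a_i|\le L\delta$, gives $d_i\in T$ such that
$d_i=Lu_i+o(1)$ and $q(d_i)=o(1)$.

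\ps
\textit{Step 2: raising $q$.} Choose unit vectors $j(x)\in X^*$ and
$j_*(x^*)\in X$ norming $x$ and $x^*$. The maps $j$ and $j_*$ are monotone. Put
$\eta:=\gamma/L$, and let $\Phi$ be the map
$(x,x^*)\mapsto(x,x^*+\eta j(x))$ followed by the map
$(x,x^*)\mapsto(x+\eta j_*(x^*),x^*)$. Both maps send monotone sets to monotone
sets, and
$$
\|\Phi(a)-a\|\le2\eta,\qquad
\bigl|q(\Phi(a))-q(a)-\eta|a|\bigr|\le\eta^2 .
$$
So the points $e_i:=\Phi(d_i)$ form a monotone set, and
$|q(e_i)-\gamma|\le\eta^2+o(1)$. For $b\in T\cap B_R$, \eqref{gap} gives
\begin{align*}
q(z+e_i-b)&=q(z-b)+q(e_i)+e_i\cdot(z-b)\\
&\ge\eps-\eta^2-2\eta(\|z\|+R)-o(1).
\end{align*}
Furthermore,
$$
\Bigl\|\sum t_ie_i\Bigr\|\le2\eta+o(1),\qquad
\Bigl|\sum t_iq(z+e_i)-c\Bigr|\le\eta^2+2\eta\|z\|+o(1).
$$
Take $L$ large and then $\delta$ small. The set $(T\cap B_R)\cup\{z+e_i\}_i$ is
then monotone, and any maximal monotone extension $S$ of it satisfies
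$\dist((z,c),\epi\psi_S)\le1/R$.

\ps
\textit{Step 3: agreement on $B_{R/4}$.} Let $y\in S\cap B_{R/4}$, and take
$a\in T$ with $q(y-a)=-\|y-a\|^2/2$. Then
$$
0\le q(a)\le\tfrac12\|y\|^2+\|y\|\,\|a-y\|-\tfrac12\|a-y\|^2,
$$
so $\|a-y\|\le3\|y\|$. Hence $a\in T\cap B_R\subset S$. This forces
$q(y-a)\ge0$, that is, $y=a\in T$.

\ps
(2) Take a weakly null sequence of unit vectors $x_n\in X$, and unit functionals
$x_n^*$ norming them. After passing to a subsequence,
$x_n^*\rightharpoonup x^*$, and $\langle x_n,x_n^*-x^*\rangle\to1$. Rescaling
$(x_n,x_n^*-x^*)$, we obtain a weakly null sequence $v_n\in Z$ with
$q(v_n)=\gamma$. By \eqref{gap}, the set
$$
\{b\in T:|(z-b)\cdot v_n|\le\eps\}\cup\{z+v_n,\,z-v_n\}
$$
is monotone. Let $T_n$ be a maximal monotone extension of it. Each point of $T$
belongs to $T_n$ for large $n$, and
$\psi_{T_n}(z)\le\frac12(q(z+v_n)+q(z-v_n))=c$.
\end{proof}

Together, the two propositions give the announced classifications. In both
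statements the operators $T_n$ are understood to be maximal monotone.

\begin{theo}\label{bounded}
For a maximal monotone operator $T$, the following are equivalent:
\ps
{\rm (a)} $\varphi_T=\psi_T$, or $\dom\varphi_T$ has nonempty interior;
\ps
{\rm (b)} $(\varphi_{T_n})$ Mosco-converges to $\varphi_T$ whenever $T_n\to T$
boundedly;
\ps
{\rm (c)} every sequence $(T_n)$ with $T_n\cap B_n=T\cap B_n$ has epi-convergent
representative functions.
\ps\noindent
If $\dom\varphi_T$ has nonempty interior, the epigraphs in {\rm (b)} converge
boundedly.
\end{theo}
\begin{proof}
Assume (a), and let $T_n\to T$ boundedly. We distinguish two cases.

\ps
\textit{Case 1: $\varphi_T=\psi_T$.} The lower limit of a sequence of convex sets
is closed and convex. So $T\subset\liminf T_n$ and Fact \ref{Fitz} give
$$
\epi\psi_T\subset\liminf\epi\psi_{T_n}\subset\liminf\epi\varphi_{T_n}
$$
(the first inclusion is in \cite[Theorem 2.10]{RRS14}). Lemma \ref{Mosco} now
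applies. Only graph convergence was used in this case.

\ps
\textit{Case 2: $\dom\varphi_T$ has an interior point $w$.} Then $\varphi_T$ is
bounded above on some ball $w+B_r$, so Proposition \ref{estimate} applies for all
large $\rho$. Letting $n\to\infty$ and then $R\to\infty$, we find that
$\epi\varphi_{T_n}\to\epi\varphi_T$ boundedly.

\ps
Thus (a) implies (b), and clearly (b) implies (c). Suppose that (a) fails. Then
$\epi\varphi_T\not\subset\epi\psi_T=(\epi\varphi_T)^\circ$, so there are
$p,p'\in\epi\varphi_T$ with $\Delta(p,p')<0$. We may take both points strictly
above the graph of $\varphi_T$. Apply Proposition \ref{push}\,(1) to each of
them. Use the first resulting sequence for even $n$ and the second for odd $n$.
Then $p$ and $p'$ are strong cluster points of $(\epi\psi_{T_n})$, and (c) fails
by Lemma \ref{obstruction}.
\end{proof}

Call $a+\R d\subset Z$ a \textit{null line} if $d\ne0$ and $q(d)=0$.

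\begin{theo}\label{graph}
For a maximal monotone operator $T$, the following are equivalent:
\ps
{\rm (a)} $\varphi_T=\psi_T$, or $\dim X<\infty$ and $T$ contains no null line;
\ps
{\rm (b)} $(\varphi_{T_n})$ Mosco-converges to $\varphi_T$ whenever $(T_n)$
graph-converges to $T$;
\ps
{\rm (c)} every sequence $(T_n)$ that graph-converges to $T$ has epi-convergent
representative functions.
\end{theo}
\begin{proof}
If $\dim X=\infty$, repeat the preceding proof without Case 2, using Proposition
\ref{push}\,(2) in place of (1).

If $\dim X<\infty$, graph convergence is bounded convergence. By Theorem
\ref{bounded}, it suffices to check that $T$ contains a null line if and only if
the convex set $\dom\varphi_T$ lies in a hyperplane. Suppose that $a+\R d\subset T$
is a null line. Since $\ell_{a+td}(z)=\ell_a(z)+t\,d\cdot(z-a)$, we have
$d\cdot(z-a)=0$ on $\dom\varphi_T$. Conversely, suppose that $z\cdot d=c$ on
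$\dom\varphi_T\supset T$, with $d\neq0$. For $a\in T$ we then have
$\varphi_T(a+td)=q(a)+tc<\infty$. Hence $(a+td)\cdot d=c$ for all $t$, so
$q(d)=0$. It follows that $\varphi_T(a+td)=q(a+td)$, that is, $a+td\in T$.
\end{proof}

For instance, these conditions hold for every strictly monotone maximal monotone
operator in finite dimension. They fail for the identity $I$ of an
infinite-dimensional Hilbert space, because $\varphi_I(x,x^*)=\|x+x^*\|^2/4$
differs from the representative function $(\|x\|^2+\|x^*\|^2)/2$.

\section{Representation of G-convergence}
In this section $X$ is an infinite-dimensional separable Hilbert space,
identified with its dual. For $0<\alpha<\beta$, let $\M(\alpha,\beta)$ be the set
of maps $A:X\to X$ such that
$$
A-\frac{\alpha+\beta}{2}\,I\quad\text{is Lipschitz with constant}\quad
\frac{\beta-\alpha}{2}.
$$
These maps are $\alpha$-strongly monotone and $\beta$-Lipschitz, hence maximal
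monotone and bijective. Every strongly monotone Lipschitz map belongs to one of
these classes. For symmetric linear $A$ the condition reads
$\alpha I\le A\le\beta I$. For $A_n,A\in\M(\alpha,\beta)$, we say that $(A_n)$
\textit{G-converges} to $A$ if $A_n^{-1}x^*\rightharpoonup A^{-1}x^*$ for every
$x^*$.

\begin{theo}\label{threshold}
The following are equivalent:
\ps
{\rm (a)} $\beta/\alpha\le17+12\sqrt2$;
\ps
{\rm (b)} one can assign to each $A\in\M(\alpha,\beta)$ a self-dual
representative function $f_A$ in such a way that $(A_n)$ G-converges to $A$ if
and only if $(f_{A_n})$ $\Gamma_\tau$-converges to $f_A$;
\ps
{\rm (c)} every G-convergent sequence in $\M(\alpha,\beta)$ has
$\Gamma_\tau$-convergent representative functions.
\end{theo}

Replacing $A$ by $\lambda A$ and $f(x,x^*)$ by $\lambda f(x,x^*/\lambda)$, we may
and do assume $\alpha\beta=1$. Then $A\in\M(\alpha,\beta)$ means that
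$\|a-b\|^2\le(\alpha+\beta)q(a-b)$ for $a,b\in A$. In the coordinates
$u(z):=(x^*+x)/2$ and $v(z):=(x^*-x)/2$ we have $q=\|u\|^2-\|v\|^2$, and the
condition becomes
\begin{equation}\label{kappa}
\|v(a-b)\|\le\kappa\|u(a-b)\|,\qquad
\kappa^2:=\frac{\alpha+\beta-2}{\alpha+\beta+2}.
\end{equation}
Since $17+12\sqrt2=(3+2\sqrt2)^2$, assertion (a) is equivalent to
$\alpha+\beta\le6$, that is, to $\kappa^2\le1/2$.

\begin{proof}
Clearly (b) implies (c). Proposition \ref{pde} below shows that (c) implies (a),
since all infinite-dimensional separable Hilbert spaces are isometric. We assume
$\kappa^2\le1/2$ and prove (b).

\ps
\textit{Step 1: a coherent set attached to $A$.} Let $N:=\{(-h,h):h\in X\}$ and
$$
\Theta_A:=\{(a+e,s):a\in A,\ e\in N,\ s\ge q(a+e)+\|e\|^2\},\qquad
K_A:=\Theta_A^\circ .
$$
We claim that
\begin{equation}\label{inclusions}
\widehat A\subset K_A\subset\Theta_A .
\end{equation}
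Let $b\in A$ and let $(a+e,s)\in\Theta_A$ be as above, with $e=(-h,h)$. Write
$u=u(a-b)$ and $v=v(a-b)$. By \eqref{kappa}, $\|u\|^2\ge2\|v\|^2$. Hence
$$
\Delta(\hat b,(a+e,s))\ge q(a+e-b)+\|e\|^2=\|u\|^2-\|v+h\|^2+2\|h\|^2\ge0,
$$
which is the first inclusion. Next let $(m,c)\in K_A$. As $I+A$ is onto, we can
write $m=a+e$ with $a\in A$ and $e\in N$. Testing against the reflected point
$(a-e,\,q(a-e)+\|e\|^2)\in\Theta_A$ gives
$$
0\le c-q(m)+q(2e)+\|e\|^2=c-q(m)-\|e\|^2 .
$$
This proves \eqref{inclusions}.

In particular $K_A$ is coherent. Call a self-dual function $f$
\textit{admissible} for $A$ if $K_A\subset\epi f$. Such functions exist by Lemma
\ref{Zorn}. They satisfy $f\ge q$ with equality on $A$, so they represent $A$. By
the Fenchel--Moreau theorem they also satisfy
\begin{equation}\label{hull}
\epi f=(\epi f)^\circ\subset\Theta_A^{\circ\circ}=\overline{\conv}\,\Theta_A .
\end{equation}

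\ps
\textit{Step 2: a convex structure on the admissible functions.} We pass to
antisymmetric saddle functions, which Krauss \cite{Kra85} introduced in the study
of monotone operators. Let $\Hs(A)$ be the set of $H:X\times X\to\R$ that are
convex in the second variable, satisfy $H(x^*,y^*)=-H(y^*,x^*)$, and satisfy
$$
H(x^*,y^*)\ge\langle x,y^*\rangle-c\qquad
\text{for all }((x,x^*),c)\in K_A,\ y^*\in X .
$$
By \eqref{inclusions} and antisymmetry, every such $H$ obeys
\begin{equation}\label{bounds}
\langle A^{-1}x^*,y^*-x^*\rangle\le H(x^*,y^*)\le\langle A^{-1}y^*,y^*-x^*\rangle .
\end{equation}
A concave-convex function obeying \eqref{bounds} is bounded on balls, and hence
Lipschitz on balls. The constants depend only on the radius, on $\beta$ and on a
bound for $\|A^{-1}0\|$.

The formulas
\begin{equation}\label{partial}
\begin{aligned}
H(x^*,y^*)&=\sup_x\,\bigl(\langle x,y^*\rangle-f(x,x^*)\bigr),\\
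f(x,x^*)&=\sup_{y^*}\,\bigl(\langle x,y^*\rangle-H(x^*,y^*)\bigr)
\end{aligned}
\end{equation}
define a bijection between the admissible functions and $\Hs(A)$. Indeed, let $f$
be admissible. The first formula gives a concave-convex $H$. It obeys
\eqref{bounds}, because $f=q$ at $(A^{-1}x^*,x^*)$ and
$f\ge\ell_{(A^{-1}y^*,y^*)}$. Conversely, if $H\in\Hs(A)$, the second formula
gives $f\in\Gamma(Z)$. In both cases the other formula holds by biconjugation, and
the inequality defining $\Hs(A)$ says exactly that $K_A\subset\epi f$. Finally,
$f(\cdot,y^*)$ and $f^*(\cdot,y^*)$ are the conjugates of the continuous convex
functions $H(y^*,\cdot)$ and $-H(\cdot,y^*)$. So $f$ is self-dual if and only if
$H$ is antisymmetric.

Let $\M_0:=\{A\in\M(\alpha,\beta):A0=0\}$, and let $D$ be countable and dense in
$X$. The inverses are $\beta$-Lipschitz, so G-convergence on $\M_0$ is convergence
of the numbers $\langle A^{-1}x^*,y^*\rangle$ for $x^*,y^*\in D$. It is therefore
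metrizable. Each $\Hs(A)$ is nonempty, convex and, by Tychonoff's theorem, compact
for pointwise convergence. The family $\bigcup_{A\in\M_0}\Hs(A)$ is uniformly
bounded and uniformly Lipschitz on balls. Restrict its members to $D\times D$ and
multiply by sufficiently small positive weights. This embeds the family affinely
in $\ell^2(D\times D)$, and norm convergence there corresponds to pointwise
convergence on $X\times X$.

\ps
\textit{Step 3: the map $A\mapsto\Hs(A)$ is lsc on $\M_0$.} Let $(A_n)$
G-converge to $A$ in $\M_0$. Fix $H\in\Hs(A)$ with associated function $f$, a
finite set $F\subset X$, and $0<\eps<1$. We look for $H_n\in\Hs(A_n)$ close to $H$
on $F\times F$.

For each pair $i=(x^*,y^*)\in F\times F$ there is a point
$p_i=((x_i,x_i^*),c_i)\in\conv\Theta_A$ such that
\begin{equation}\label{strict}
\|x_i^*-x^*\|<\eps,\quad \langle x_i,y^*\rangle-c_i>H(x^*,y^*)-\eps,\quad
\Delta(p_i,p_j)>0\ \ \text{for all }j .
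\end{equation}
To see this, first choose the points strictly above the graph of $f$, using
\eqref{partial} and the coherence of $\epi f$. Then perturb them slightly, using
\eqref{hull}.

Each $a=(A^{-1}\xi,\xi)\in A$ is the $\tau$-limit of
$(A_n^{-1}\xi,\xi)\in A_n$. The form $q$ and the product $z\cdot w$ pass to the
limit along $\tau$-convergent sequences. So, by the definition of $\Theta_A$, each
$p_i$ is the limit of points $p_i^n\in\conv\Theta_{A_n}$, with $\tau$-convergence
in $Z$ and ordinary convergence in $\R$. For large $n$ these points satisfy
\eqref{strict} as well. Since $K_{A_n}=\Theta_{A_n}^\circ$, the set
$K_{A_n}\cup\{p_i^n\}_i$ is then coherent. By Lemma \ref{Zorn} it lies in the
epigraph of a function admissible for $A_n$. By \eqref{partial} and
\eqref{strict}, the associated $H_n\in\Hs(A_n)$ satisfies
$$
H_n\ge H-(1+\Lambda)\eps\qquad\text{on }F\times F,
$$
where the Lipschitz constant $\Lambda$ depends only on $F$ and $\beta$. By
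antisymmetry, $|H_n-H|\le(1+\Lambda)\eps$ on $F\times F$, as required.

\ps
\textit{Step 4: the selection.} By Michael's theorem \cite{Mic56}, an lsc map
from a metric space to the nonempty closed convex subsets of a Banach space has a
continuous selection. We thus obtain $H_A\in\Hs(A)$, depending continuously on
$A\in\M_0$. Let $f_A$ be the associated function. For general
$A\in\M(\alpha,\beta)$, put $x_A:=A^{-1}0$, $A^0:=A(\cdot+x_A)\in\M_0$ and
\begin{align*}
f_A(x,x^*)&:=f_{A^0}(x-x_A,x^*)+\langle x_A,x^*\rangle,\\
H_A(x^*,y^*)&:=H_{A^0}(x^*,y^*)+\langle x_A,y^*-x^*\rangle .
\end{align*}
These functions are related by \eqref{partial}, and $f_A$ is a self-dual
representative function of $A$.

\ps
\textit{Step 5: the equivalence.} Let $(A_n)$ G-converge to $A$. Then
$x_{A_n}\rightharpoonup x_A$ and $(A_n^0)$ G-converges to $A^0$. So
$H_{A_n}\to H_A$ pointwise, with uniform bounds and Lipschitz constants on balls.
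We conclude by the classical passage from conjugates to $\Gamma$-limits (compare
\cite{Mar73}). If $(x_n,x_n^*)$ $\tau$-converges to $(x,x^*)$, then for every $y^*$
$$
f_{A_n}(x_n,x_n^*)\ge\langle x_n,y^*\rangle-H_{A_n}(x_n^*,y^*)
\to\langle x,y^*\rangle-H_A(x^*,y^*).
$$
This gives (ii).

For (i) we may suppose that $f_A(x,x^*)<\infty$. Let $P_l$ be orthogonal
projections of finite rank increasing to $I$, and let $C_l$ be the closed ball of
radius $l$ in the range of $P_l$. By Fenchel duality,
$$
\inf_{x'}\bigl(f_{A_n}(x',x^*)+l\|P_l(x'-x)\|\bigr)
=\max_{y^*\in C_l}\bigl(\langle x,y^*\rangle-H_{A_n}(x^*,y^*)\bigr).
$$
As $C_l$ is compact, the limit of the right side as $n\to\infty$ is at most
$f_A(x,x^*)$. A diagonal choice gives $l_n\to\infty$ and $x_n$ with
$$
\limsup_n\bigl(f_{A_n}(x_n,x^*)+l_n\|P_{l_n}(x_n-x)\|\bigr)\le f_A(x,x^*).
$$
By \eqref{partial}, $f_{A_n}(x',x^*)\ge\|x'\|-C$, where $C$ bounds all
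$H_{A_n}(x^*,\cdot)$ on the unit ball. Hence $(x_n)$ is bounded and
$P_{l_n}(x_n-x)\to0$, so $x_n\rightharpoonup x$. Together with (ii), this proves (i).

Conversely, let $(f_{A_n})$ $\Gamma_\tau$-converge to $f_A$, and let
$a=(A^{-1}x^*,x^*)$. By (i) there are $z_n$ that $\tau$-converge to $a$ with
$f_{A_n}(z_n)-q(z_n)\to0$. By Fact \ref{Minty}, $\dist(z_n,A_n)\to0$. Since the
inverses are uniformly Lipschitz, $A_n^{-1}x^*\rightharpoonup A^{-1}x^*$.
\end{proof}

It remains to prove that the constant is optimal. This can be done with elliptic
operators in divergence form that converge to the Laplacian. We keep the
normalization $\alpha\beta=1$, and give $H_0^1(\Omega)$ the norm
$\|\nabla w\|_{L^2}$.

\begin{prop}\label{pde}
Let $\beta/\alpha>17+12\sqrt2$. There are a cube $\Omega\subset\R^{k+1}$ and
Carath\'eodory maps $\mathbf a_n:\Omega\times\R^{k+1}\to\R^{k+1}$, with
$\mathbf a_n(y,0)=0$, such that the operators on $X=H_0^1(\Omega)$ given by
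$$
\langle A_nw,w'\rangle=\int_\Omega\langle\mathbf a_n(y,\nabla w),\nabla w'\rangle\,dy
$$
belong to $\M(\alpha,\beta)$ and satisfy $A_n^{-1}w\to w$ in norm for every $w$,
but have no $\Gamma_\tau$-convergent and no epi-convergent representative
functions.
\end{prop}
\begin{proof}
Since $\kappa^2>1/2$, we can choose $k$ so that $\mu:=1-1/k$ satisfies
$\kappa^2\mu>1/2$. Put $\lambda:=\kappa/\sqrt\mu$ and $t:=1/(\kappa\sqrt\mu)$.
Then $\lambda\mu t=1$ and $t^2<2$. Let $\Omega:=(0,1)^{k+1}$, with coordinates
$y_0,\dots,y_k$ and basis vectors $e_0,\dots,e_k$. Choose
$\theta\in C_c^\infty(\Omega)$ with $\|\theta\|=1$, oscillating so fast in $y_0$
that $\eta:=\int(\partial_0\theta)^2$ is close enough to $1$ to ensure
\begin{equation}\label{negative}
4-8\eta+2t^2\eta<0 .
\end{equation}
Let $\sigma:=\operatorname{sign}\partial_0\theta$. For $1\le i\le k$ put
$$
g_i(\xi):=|\xi_i|-\frac1k\sum_{j=1}^k|\xi_j| .
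$$
These functions are even, independent of $\xi_0$ and $\sqrt\mu$-Lipschitz, and
their sum is zero. Let $\Omega_{i,n}$ be the open set of $y\in\Omega$ for which the
fractional part of $ny_1$ lies in $((i-1)/k,i/k)$, and let $\chi_{i,n}$ be its
characteristic function. With $\nu:=(-1)^n$, define
$$
\mathbf a_n(y,\xi):=\xi+2\lambda\nu\,\sigma(y)\sum_{i=1}^k\chi_{i,n}(y)
\bigl[g_i(\xi+\nu\nabla\theta(y))-g_i(\nabla\theta(y))\bigr]e_0 .
$$

The graph of $\mathbf a_n(y,\cdot)$ satisfies \eqref{kappa}. Indeed, on this graph
$v$ is a $\kappa$-Lipschitz function of $(\xi_1,\dots,\xi_k)$, and these are the
last $k$ coordinates of $u$. So $\mathbf a_n(y,\cdot)-\frac{\alpha+\beta}2I$ is
$\frac{\beta-\alpha}2$-Lipschitz, and $A_n\in\M(\alpha,\beta)$ by integration.

Define the contraction $Q:L^2(\Omega)\to X$ by
$\langle Qh,w\rangle=\int h\,\partial_0w$. Then
\begin{equation}\label{average}
Q(\chi_{i,n}h)\to\tfrac1k\,Qh\quad\text{in norm, for every }h\in L^2(\Omega).
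\end{equation}
By density it suffices to check this for $h\in C_c^\infty(\Omega)$. In that case
$\partial_0((\chi_{i,n}-1/k)h)=(\chi_{i,n}-1/k)\partial_0h$ tends to $0$ weakly in
$L^2$, hence in norm in $H^{-1}$. Now \eqref{average} and $\sum g_i=0$ give
$A_nw\to w$ for every $w$. Therefore $A_n^{-1}w\to w$.

Next, there are $w_n\in X$ such that
\begin{equation}\label{saw}
\|w_n\|^2\to t^2\eta,\qquad
\sum_i\chi_{i,n}\,g_i(\nabla w_n)\to\mu t|\partial_0\theta|\quad\text{in }L^2 .
\end{equation}
To construct $w_n$, take $0\le h_i\in C_c^\infty(\Omega_{i,n})$ within $1/n$ of
$t|\partial_0\theta|\chi_{i,n}$ in $L^2$, and set
$$
w_n(y):=\frac1l\sum_{i=1}^kh_i(y)\dist(ly_i,\mathbb Z).
$$
On $\Omega_{i,n}$ we have $\nabla w_n=\pm h_ie_i+O(1/l)$, and
$g_i(\pm h_ie_i)=\mu h_i$. So \eqref{saw} holds if $l=l(n)$ is large enough.

Since the $g_i$ are even,
$A_n(-\nu\theta\pm w_n)=-\nu\theta\pm w_n+2\nu r_n$, where
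$$
r_n:=\lambda Q\Bigl(\sigma\sum_i\chi_{i,n}\bigl[g_i(\nabla w_n)-g_i(\nabla\theta)\bigr]\Bigr).
$$
By \eqref{average} and \eqref{saw}, $r_n\to r:=Q(\partial_0\theta)$ in norm, and
$\langle r,\theta\rangle=\eta$. Thus $A_n$ contains the two points
$m_n\pm(w_n,w_n)$, where $m_n:=\nu(-\theta,2r_n-\theta)$. Averaging them gives
$$
\bigl(m_n,\ q(m_n)+\|w_n\|^2\bigr)\in\epi\psi_{A_n}.
$$
Let $m:=(-\theta,2r-\theta)$, so that $q(m)=1-2\eta$, and let $c:=q(m)+t^2\eta$.
The points above converge in norm to $(m,c)$ for even $n$ and to $(-m,c)$ for odd
$n$. By \eqref{negative},
$$
\Delta((m,c),(-m,c))=2c+2q(m)=4-8\eta+2t^2\eta<0 .
$$
Lemma \ref{obstruction} completes the proof.
\end{proof}

The functions $f_A$ of Theorem \ref{threshold} come from a selection theorem. We
do not claim that they are integral functionals when $A$ is a differential
operator, nor that $f_{\nabla g}(x,x^*)=g(x)+g^*(x^*)$. Also, the dimension in
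Proposition \ref{pde} grows as $\beta/\alpha$ decreases to $17+12\sqrt2$. For
equations in a fixed dimension, the optimal ratio may be larger.

\end{document}
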